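# Random Classification Noise Imposes a Universal Error Floor on All Convex Potential Boosters

Claude

*Autonomous unpublished manuscript*

**Abstract** For each convex potential function and each noise rate, Long and Servedio designed four examples on which the corresponding booster fails. We show that the examples do not need to be designed. Take any input distribution and any finite set of base classifiers that includes a constant and has no tied votes. Then some weighted vote of the base classifiers, when corrupted with random classification noise at rate η, causes the booster to err with at least a fixed probability. This floor depends only on the potential and on η, and not on the distribution, the base classifiers or their number. For polynomial base classifiers the error tends to 1/2 with the degree, uniformly over distributions. Both results survive convex regularization and have versions for every large data set in general position. The floor is Θ(η) for LogitBoost and MadaBoost, and exceeds every positive power of η for AdaBoost. When there is no constant base classifier, we characterize the sources on which a booster makes no errors.

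**Keywords** boosting · learning theory · misclassification noise · convex loss · Borsuk–Ulam theorem

## 1 Introduction

### 1.1 Background

AdaBoost, LogitBoost and MadaBoost choose a weighted vote of base classifiers by minimizing a convex potential of the margins. Long and Servedio [12] proved that random classification noise (RCN) at any positive rate can drive every such booster to error 1/2, even though some vote classifies the clean data perfectly. The learning problem itself is not hard, since linear threshold functions are learnable under RCN in polynomial time [4].

### 1.2 Motivation: are the data to blame?

The construction of [12] has two base classifiers and three distinct points, whose positions are tuned to the potential. This leaves two natural hopes. One is that reasonable input distributions escape the problem. The other is that it fades when more base classifiers are added.

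Each hope has some support. Convex losses recover the direction of a linear target under elliptical inputs [11], and other symmetry assumptions help for the squared hinge loss [15]. Boosting over rich base classes is consistent [2]. Mansour, Nock and Williamson [13] showed that several richer models handle the data of [12] perfectly, and attributed the failure to the model class.

Long and Servedio closed by asking which sources favor which kind of booster. We address this question for convex potential boosters under RCN. Given the freedom to choose both the input distribution and the base classifiers, can one make the booster learn every vote that it can represent, at least approximately?

### 1.3 Our results: an error floor that does not depend on the source

If one base classifier is constant and votes are not tied, the answer is no.

- Some target always forces error at least $\epsilon_0(\phi,\eta)>0$, where $\phi$ is the potential. The same $\epsilon_0$ works for all distributions and base classes, in all dimensions.
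- Rich base classes make matters worse. With base classifiers $1,x,\dots,x^k$ and $k\ge k_0(\phi,\eta,\epsilon)$, *every* atomless distribution on $[-1,1]$ has a target that forces error $1/2-\epsilon$.
- For small $\eta$, the floor of LogitBoost lies between $1.1\eta$ and $(2+o(1))\eta$. That of AdaBoost is at least $\exp(-14\sqrt{\ln(1/\eta)})$. So convexity creates the floor, and exponential weighting makes it much higher.

There is no conflict with consistency theorems. They fix the target and then enlarge the base class, whereas we fix the base class and consider all targets that it represents.

Earlier quantitative lower bounds choose the input distribution. Some construct it [3, 6, 9, 12, 13], as does the agnostic lower bound of [5], which covers arbitrary feature maps. Others use a uniform or Gaussian distribution together with adversarially placed noise [1, 7]. Our adversary controls neither the inputs nor the noise. It only picks the target.

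## 2 Background and Notation

### 2.1 Convex potential functions

**Definition 1** ([12]) A *convex potential function* is a convex, nonincreasing, continuously differentiable $\phi:\mathbf R\to\mathbf R$ with $\phi'(0)<0$ and $\lim_{y\to\infty}\phi(y)=0$.

The three *standard potentials* are $e^{-y}$ (AdaBoost), $\ln(1+e^{-y})$ (LogitBoost), and the function equal to $1-y$ for $y\le0$ and to $e^{-y}$ for $y>0$ (MadaBoost).

Fix a noise rate $0<\eta<1/2$. An example with clean margin $y$ has expected potential
$$\psi(y)=(1-\eta)\phi(y)+\eta\phi(-y)\ \ge\ \eta|\phi'(0)|\,|y|. \tag{1}$$
The derivative $u=\psi'$ is continuous and nondecreasing. It is negative at $0$ and positive for large arguments. Let $z_*>0$ be its largest zero, and put
$$\kappa(y)=-u(y)-u(-y)=(1-2\eta)\big(|\phi'(y)|+|\phi'(-y)|\big).$$

### 2.2 Sources and targets

A *source* is a distribution $\mathcal D$ over instances together with $n\ge2$ real-valued base classifiers $h_1,\dots,h_n$. We write $F_\alpha=\sum_i\alpha_ih_i$, and $V$ for the space of these *votes*. We always assume $\mathbf E\,\phi(F)<\infty$ for all $F\in V$, which is automatic for bounded base classifiers. By (1), votes are then integrable. By convexity, expected potentials may be differentiated under the expectation.

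A *target* is a classifier $c_\beta=\operatorname{sgn}F_\beta$ with $\beta\neq0$.

The source *has a bias term* if $h_1\equiv1$. Any $\pm1$-valued $h_1$ would serve equally well, since multiplying the base classifiers and the target by $h_1$ preserves all margins.

The source is *tie-free* if $\Pr[F_\alpha=0]=0$ for all $\alpha\ne0$. For example, this holds whenever $\mathcal D$ has a density on $\mathbf R^d$ and the $h_i$ are linearly independent and real-analytic.

### 2.3 Boosters

For a target $c$, the potential of the noisy distribution is $P_c(\alpha)=\mathbf E\,\psi(cF_\alpha)$. We consider boosters that minimize $P_c+R$, for three kinds of $R$.

(i) *Global minimization:* $R=0$.

(ii) *Convex regularization with a free bias:* $R:\mathbf R^n\to[0,\infty]$ is convex, even, lower semicontinuous and independent of $\alpha_1$, and $R(0)=0$.

(iii) *The $L_1$-regularized booster of* [12]: $|h_i|\le1$ for all $i$, and $R$ is $0$ when $\|\alpha\|_1\le C$ and $\infty$ otherwise, where $C>0$.

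Our constants do not depend on $R$ in case (ii). In case (iii) they may depend on $C$.

An *output* is a vote $F$ whose weights minimize $P_c+R$. It is unique if $\phi$ is strictly convex on $[0,\infty)$, as the standard potentials are. Comparing an output with the zero vote and using (1) gives
$$\mathbf E|F|\le M:=\phi(0)/(\eta|\phi'(0)|). \tag{2}$$

The error of $F$ is $\operatorname{err}=\Pr[cF\le0]$. The *worst-case error* $\mathcal E$ of a booster on a source is the supremum of $\operatorname{err}$ over all targets and outputs. Counting ties as errors is only a convenience. On a tie-free source only the zero vote has ties. With a bias term it can be an output only if $\mathbf E c=0$, and then either constant prediction has error 1/2.

## 3 Main Results

**Theorem 1** *For every convex potential function $\phi$ and every $0<\eta<1/2$ there is an $\epsilon_0>0$ such that boosters (i)–(iii) have $\mathcal E\ge\epsilon_0$ on every tie-free source with a bias term.*

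For rich base classes, the worst-case error approaches that of random guessing.

**Theorem 2** *Fix $\phi$, $\eta$ and $\epsilon>0$, and consider boosters (i)–(iii) on tie-free sources with a bias term.*

*(a) There is a $k$, independent of the source, such that $\mathcal E\ge1/2-\epsilon$ whenever $V$ contains all polynomials in $h_2$ of degree at most $k$. For the standard potentials and fixed $\eta$, one can take $k=O(1/\epsilon^2)$.*

*(b) If the span of $h_1,h_2,\dots$ is dense in $L^1(\mathcal D)$, then $\mathcal E\ge1/2-\epsilon$ for the base classifiers $h_1,\dots,h_n$ once $n$ is large enough.*

The next result covers finite data sets and targets with a margin. Call a source *$(\gamma,\tau)$-spread* if $\Pr[|F_\beta|\le2\gamma]\le\tau$ whenever $\|\beta\|_1=1$. For such $\beta$, let $\mathcal D_\beta$ be the distribution whose density with respect to $\mathcal D$ is proportional to
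$$\omega_\beta=\min\{1,(|F_\beta|/\gamma-1)_+\}.$$
This only removes weight from examples near the boundary of the target. The distribution $\mathcal D_\beta$ is within total variation distance $\tau$ of $\mathcal D$, and $c_\beta$ has margin $\gamma$ on it.

**Theorem 3** *Theorems 1 and 2(a) hold with $(\gamma,\tau)$-spread sources in place of tie-free ones, if for the target $c_\beta$ the booster is run and evaluated on $\mathcal D_\beta$. Here $\gamma>0$ is arbitrary, and $\tau>0$ is a constant that is independent of the source and of $\gamma$.*

For example, take any $m\ge n/\tau$ points in general position, meaning that any $n$ of their vectors $(h_1(x),\dots,h_n(x))$ are linearly independent. For small $\gamma$, each slab $|F_\beta|\le2\gamma$ contains fewer than $n$ of the points. So every such data set has a separable labeling that defeats the booster, after the weights of fewer than $n$ points are lowered.

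For the standard potentials we can estimate the floor.

**Theorem 4** *There is an absolute constant $\eta_0>0$ such that for $\eta\le\eta_0$, on every tie-free source with a bias term, boosters (i) and (ii) satisfy*

- $\mathcal E\ge\exp(-14\sqrt{\ln(1/\eta)})$ *for AdaBoost,*
- $\mathcal E\ge1.1\eta$ *for LogitBoost,*
- $\mathcal E\ge0.55\eta$ *for MadaBoost.*

*For each $n$ there is such a source on which booster (i) has $\mathcal E\le(2+o(1))\eta$ as $\eta\to0$, for both LogitBoost and MadaBoost.*

Without a bias term some sources do escape, and they can be identified exactly.

**Theorem 5** *Let $\phi$ be strictly convex on $[0,\infty)$, and consider booster (i) on a tie-free source. Then $\mathcal E=0$ if and only if $\min_{t\ge0}\mathbf E\,\psi(t|g|)$ has the same value for all nonzero $g\in V$. For LogitBoost or MadaBoost, $\mathcal E=0$ at every noise rate if and only if the law of $|g|/\mathbf E|g|$ is the same for all nonzero $g\in V$.*

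Section 4 develops two general tools. Sections 5 and 6 prove Theorems 1 and 2, each with its half of Theorem 3. Sections 7 and 8 prove Theorems 4 and 5.

## 4 Steering the booster

### 4.1 The basic idea

On an arbitrary source we cannot compute the output for a given target. We therefore choose the output first. Negating the target negates the output, so the Borsuk–Ulam theorem supplies a target whose output is a multiple of any vote we name. This use of sign patterns follows the proof of the Hobby–Rice theorem [8].

We know almost nothing about the resulting target. But if the error were small, the target would nearly equal the sign of the chosen vote. The optimality conditions would then become inequalities about a single real random variable, in which $n$ plays no part. It remains to name a vote that violates them.

### 4.2 Every vote is an output

**Lemma 1** *Let the source be tie-free, or be $(\gamma,\tau)$-spread with $\tau<1/2$ and reweighted as in Theorem 3. For each nonzero $g\in V$ there is a target with an output $tg$, where $t\ge0$. For booster (i), $t>0$.*

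*Proof* For $\|\beta\|_1=1$, let $P_\beta(\alpha)$ be the potential for the target $c_\beta$. It is jointly continuous in $(\alpha,\beta)$, by dominated convergence. Indeed, in the tie-free case $c_{\beta'}\to c_\beta$ almost surely as $\beta'\to\beta$. In the spread case, $\omega_\beta\psi(c_\beta F_\alpha)$ is continuous at every instance. For $\alpha$ in a centered cube, a dominating function is the sum of $\phi(F_v)$ over the vertices $v$ of the cube.

For $\lambda>0$, let $A_\lambda(\beta)$ be the unique minimizer of $P_\beta+R+\lambda\|\cdot\|_2^2$. These minimizers obey (2), and so lie in one compact set. In the tie-free case this is because $\mathbf E|F_\alpha|$ is a norm. In the spread case, $\mathbf E_{\mathcal D_\beta}|F_\alpha|\ge2\gamma(1-2\tau)\|\alpha\|_1$.

Since $R$ is lower semicontinuous, a limit of minimizers along a convergent sequence of pairs $(\beta,\lambda)$ is a minimizer for the limiting pair. In particular $A_\lambda$ is continuous. It is odd because $R$ is even.

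Let $\pi:\mathbf R^n\to\mathbf R^{n-1}$ be a linear map whose kernel is spanned by the weight vector of $g$. The Borsuk–Ulam theorem [14] states that a continuous odd map from the $(n-1)$-sphere to $\mathbf R^{n-1}$ has a zero. Apply it to $\pi\circ A_\lambda$, and let $\lambda\to0$ along a sequence for which the zeros and their minimizers converge. This gives a target with an output $tg$. Negate the target if $t<0$.

Finally, the derivative of $P_\beta$ at $0$ in the direction $\beta$ is $u(0)\mathbf E|F_\beta|<0$. So $t\neq0$ when $R=0$. □

### 4.3 An inequality that does not involve the target

For $z\ge0$, define
$$J_z(y)=u(|y|)\,(|y|-z\operatorname{sgn}y),\qquad\text{with }\operatorname{sgn}0=0.$$

**Lemma 2** *Let the source have a bias term, and let $F$ be an output for the target $c$. Let $z\ge0$, with $z\le C$ in case (iii). Then*
$$\mathbf E[u(cF)\,c\,(F-z)]\le0, \tag{3}$$
$$\mathbf E\,J_z(F)\le\operatorname{err}\cdot\max_{0\le y\le z}\kappa(y)(z-y). \tag{4}$$

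*Proof* The regularizer vanishes at the constant vote $z$. By convexity, on the segment from $F$ to $z$ it is at most its value at $F$. So the derivative of $P_c$ at $F$ in this direction is nonnegative, which is (3).

Where $cF>0$, the integrand of (3) equals $J_z(F)$. Where $cF<0$, it equals
$$J_z(F)+\kappa(F)(|F|-z\operatorname{sgn}F), \tag{5}$$
and the added term is negative only if $0<F<z$. Where $F=0$, the integrand is at least $J_z(0)-\kappa(0)z$. This gives (4). □

## 5 The universal floor

### 5.1 A comparison lemma

We will use votes of the form $s-X$, where $X$ is an affine function of $h_2$. The law of $X$ is arbitrary. We choose $s$ as a point where it touches an explicit reference measure, as in the maximum principle for elliptic equations.

Let $\mu,\mu_0$ be atomless measures on $\mathbf R$. Say that $\mu$ *touches $\mu_0$ at $s$* if, for all $r>0$,
$$\mu(s-r,s)\ge\mu_0(s-r,s)\quad\text{and}\quad\mu(s,s+r)\le\mu_0(s,s+r).$$

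**Lemma 3** *Suppose that $\mu$ touches $\mu_0$ at $s$, and that $q_1,q_2$ are nonnegative and nonincreasing. Provided the integrals are finite, replacing $\mu$ by $\mu_0$ does not increase*
$$\int_{x<s}q_1(s-x)\,d\mu-\int_{x>s}q_2(x-s)\,d\mu.$$

*Proof* Write each $q_i$ as the integral of the indicators of its superlevel sets. These sets are intervals starting at $0$. □

### 5.2 Choosing the threshold

**Proposition 1** *Let $z>0$, and let $v:[0,\infty)\to\mathbf R$ be nondecreasing. Suppose that $v\le0$ on $[0,z]$, that $v>0$ on $(z,\infty)$, and that $v(y)<0$ for some $y>0$. Put $J(y)=v(|y|)(|y|-z\operatorname{sgn}y)$. There are $\delta>0$ and $B'<\infty$, depending only on $v$ and $z$, such that for every atomless real random variable $X$ there is an $s$ with*
$$\mathbf E\min\{J(t(s-X)),B'\}\ge\delta\qquad\text{for all }t>0.$$

*Proof* In each case below we bound $J$ from below by a function that is at most a constant depending only on $v$ and $z$. We take $B'$ to be the largest of these constants, and omit the truncation from the notation.

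Let $w=\max\{-v,0\}$, $z_1=\sup\{y:w(y)>0\}\in(0,z]$ and $B=2zw(0)$. Then $J\ge0$ on $[0,\infty)$ and $J\ge-B$ everywhere. Also
$$J(y)\ge v(2z)(|y|-2z)-B\qquad\text{for }y<0. \tag{6}$$

*Step 1: the reference integral.* For $\bar a\in(z,2z]$, put $q(y)=\bar a\,w(y)(z-y)/(\bar a-y)$ on $[0,z]$, and $q=0$ beyond $z$. This function is nonincreasing. Define
$$I(a)=\int_0^1\frac{q(ar)}{2\sqrt{1-r}}\,dr-\int_0^\infty\frac{\bar a\,w(ar)}{2\sqrt{1+r}}\,dr .$$
We claim that $\bar a$ can be fixed so that $I\ge\delta_1$ on $[z_1/2,2z]$, for some $\delta_1>0$.

As $\bar a\downarrow z$, we have $q\to zw$ in $L^3$, by bounded convergence. Moreover $(1-r)^{-1/2}\in L^{3/2}(0,1)$, and $w(ar)=0$ for $r>2$. By Hölder's inequality, $I(a)$ converges uniformly on $[z_1/2,2z]$ to
$$z\int_0^\infty w(ar)\,d'(r)\,dr=z\int_0^{w(0)}d\big(\ell(\sigma)/a\big)\,d\sigma,$$
where $d(r)=2-\sqrt{(1-r)_+}-\sqrt{1+r}$ and $\ell(\sigma)=\sup\{y:w(y)>\sigma\}$.

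The function $d$ is continuous, vanishes at $0$, and is positive on $(0,2]$. We always have $\ell(\sigma)/a\le2$, and we have $\ell(\sigma)/a\ge z_1/(4z)$ when $\sigma<w(z_1/2)$. So the limit is bounded away from zero, which proves the claim.

*Step 2: small and large scales.* Translate $X$ so that $0$ is a median. For $s>0$, write $F=t(s-X)=a(1-X/s)$ with $a=ts$, and put $p=\Pr[X>s]$.

If $a\le z_1/2$, the event $0<X<s$ gives
$$\mathbf EJ(F)\ge(\tfrac12-p)\,w(z_1/2)\,z/2-Bp.$$
If $a\ge\bar a$, the event $X<0$ gives
$$\mathbf EJ(F)\ge\tfrac12v(\bar a)(\bar a-z)-Bp.$$
Fix $p_0\in(0,1/4)$ for which both bounds are positive at $p=p_0$. Rescale $X$ so that $\Pr[X>1]=p_0$. Every $s\ge1$ now handles these two ranges of $a$. It remains to find an $s\ge1$ that handles $z_1/2<a<\bar a$.

Define constants $L,\lambda,\delta_2$ by
$$v(2z)(z_1L/2-2z)-B=1,\qquad\lambda=p_0/3,\qquad\delta_2=\frac{\lambda^2\delta_1}{L+1+\lambda}.$$
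Choose $K$ with $L/K<p_0/3$ and $BL/K\le\delta_2/2$.

*Step 3: a heavy tail.* Suppose that $\mathbf E\min\{(X-1)_+,K\}\ge L$, and take $s=1$. On $X>1$ we have $|F|\ge(z_1/2)\min\{X-1,K\}$. So (6) gives $\mathbf EJ(F)\ge1$.

*Step 4: a light tail.* Otherwise $\Pr[X>K+1]\le L/K$. Let $\nu$ be the measure
$$\nu(A)=\mathbf E[X;\ X\in A,\ 0<X\le K+1].$$
Then $\nu(1,\infty)\le L+1$. Let $s$ minimize the continuous function $\nu(x,\infty)+\lambda\sqrt x$ over $x\ge0$.

By minimality, $\nu$ touches at $s$ the measure $\nu_0$ on $(0,\infty)$ given by $\nu_0(0,x)=\lambda\sqrt x$. Comparison with $x=1$ gives $\lambda\sqrt s\le L+1+\lambda$. We also have $s\ge1$. For otherwise $\nu(1,x)\le\lambda\sqrt x$ for all $x>1$, and hence
$$\tfrac23p_0<\Pr[1<X\le K+1]=\int_1^\infty\frac{\nu(1,x)}{x^2}\,dx\le2\lambda=\tfrac23p_0 .$$

Let $x>0$ and $y=a(1-x/s)$, so that $x/s=1-y/a$.

- If $x<s$, then $x/s\le1-y/\bar a$, and so $J(y)\ge(x/s)\,q(y)$.
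- If $x>s$, then $z+|y|\le\bar a(1+|y|/a)$, and so $J(y)\ge-(x/s)\,\bar a\,w(|y|)$.

Use these bounds on $0<X\le K+1$. Use $J\ge0$ on $X\le0$ and $J\ge-B$ on $X>K+1$. Lemma 3, applied to $\nu$ and $\nu_0$, now yields
$$\mathbf EJ(F)\ge\frac{\lambda}{\sqrt s}\,I(a)-\frac{BL}K\ge\frac{\delta_2}2.\qquad\square$$

### 5.3 Proof of Theorem 1 and of the first half of Theorem 3

Take $z=z_*$ and $v=u$. The one exception is booster (iii) with $C<z_*$, for which we take $z=C$, with $v=u$ on $[0,C]$ and $v=1$ beyond $C$. That booster has $|F|\le C$, so in all cases $J(F)=J_z(F)$ for every output $F$.

On a tie-free source with a bias term, $h_2$ is atomless. Let $s$ be given by Proposition 1 for $X=h_2$. Lemma 1 supplies a target with an output $F=t(s-h_2)$. If $t=0$, then $\operatorname{err}=1$. Otherwise (4) gives
$$\operatorname{err}\ge\frac{\delta}{z\max_{[0,z]}\kappa}.$$
This proves Theorem 1.

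On a spread source, the atoms of $h_2$ have mass at most $\tau$. Adding a small enough independent uniform variable to $h_2$ gives an atomless $X$ whose distribution function is within $2\tau$ of that of $h_2$. Choose $s$ for this $X$, and apply Lemma 1 as before.

Under $\mathcal D_\beta$, the distribution function of $h_2$ is within $3\tau$ of that of $X$. The function $\min\{J,B'\}$ has finite total variation $\Upsilon$, because $J$ has bounded variation on $[-z,z]$ and is nonnegative and monotone on each side of that interval. Integrating by parts, for $t>0$ we get $\mathbf E_{\mathcal D_\beta}J(F)\ge\delta-3\tau\Upsilon$. For small $\tau$ this is at least $\delta/2$, and (4) applies again. □

## 6 Error 1/2 for rich base classes

Call $g$ a *$\xi$-spike* if $\Pr[\,0<g\le\xi\,\mathbf E|g|\,]\ge1-\xi$. A booster that outputs a spike predicts $+1$ nearly everywhere, with nearly no confidence. This can be optimal only if about half of the examples are negative.

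**Lemma 4** *If the source has a bias term and an output $F$ is a $\xi$-spike, then*
$$\operatorname{err}\ge\tfrac12-O\Big(\xi+\max_{|y|\le M\xi}|u(y)-u(0)|\Big),$$
*where the implied constant does not depend on the source.*

*Proof* Let $Y=cF$, and let $G$ be the event $0<F\le M\xi$. By (2), $\Pr[G]\ge1-\xi$.

Since $u(y)y\ge-|u(0)|\min\{|y|,z_*\}$, the negative part of $u(Y)Y$ has expectation $O(\xi)$. Inequality (3) with $z=0$ then gives $\mathbf E|u(Y)Y|=O(\xi)$. This has two consequences. First, (3) with $z=1$, or $z=C$ in case (iii), gives $\mathbf E[u(Y)c]\ge-O(\xi)$. Second,
$$\mathbf E[\,|u(Y)|;\ G^c\,]\le\xi\max_{|y|\le1}|u(y)|+\mathbf E|u(Y)Y|=O(\xi).$$
Hence
$$u(0)\,\mathbf E[c;G]\ge-O(\xi)-\max_{|y|\le M\xi}|u(y)-u(0)|.$$
The lemma follows because $u(0)<0$ and $\operatorname{err}\ge(\Pr[G]-\mathbf E[c;G])/2$. □

Polynomials contain spikes under every distribution with small atoms. The first step of the proof is the normalization of Tyler [16], known in learning theory as the Forster transform.

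**Lemma 5** *Let $j\ge2$, and suppose that no value of $h_2$ has probability above $10^{-j}/2$. Then some polynomial $g$ in $h_2$ of degree at most $2j^2$ is a $(66/j)$-spike under every distribution within total variation distance $10^{-j}/2$ of $\mathcal D$.*

*Proof* Let $p=(1,h_2,\dots,h_2^{j-1})$ and $\hat p=p/\|p\|_2$. Every hyperplane through the origin contains $p$ with probability less than $1/(2j)$. By compactness there is an $a\in(0,1)$ such that $\Pr[|\theta\cdot\hat p|\le a]\le1/(2j)$ for all unit vectors $\theta$.

Let $A$ be a matrix with determinant 1 and largest singular value $\sigma$. Then $\|A\hat p\|_2\ge\sigma^{-(j-1)}$ always, and $\|A\hat p\|_2\ge a\sigma$ with probability at least $1-1/(2j)$. Thus
$$\mathbf E\ln\|A\hat p\|_2\ge\ln a+\tfrac12\ln\sigma,$$
and so the left side attains its minimum at some $A$. Put $q=Ap$ and $\hat q=q/\|q\|_2$. Differentiating along $x\mapsto e^{xB}A$ shows that $\mathbf E[\hat q^{\top}B\hat q]=0$ for every traceless $B$. Therefore $\mathbf E\,\hat q\hat q^{\top}=I/j$.

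Choose $\rho>0$ with $\Pr[\|q\|_2>\rho]\le1/j\le\Pr[\|q\|_2\ge\rho]$. The unit sphere has a $\frac12$-net with at most $5^j$ points. So for some unit vector $\theta$, with probability at least $5^{-j}/j\ge10^{-j}$ we have both $\|q\|_2\ge\rho$ and $\theta\cdot\hat q\ge1/2$. On this event $f=8\,\theta\cdot q/\rho$ is at least $4$.

On the other hand, Markov's inequality gives $\Pr[|\theta\cdot\hat q|>1/8]\le64/j$. So $|f|\le1$ with probability at least $1-65/j$.

Let $g=1+f^{2j}$. Under any of the stated distributions, $\mathbf Eg\ge1.6^j/2$, and $0<g\le2$ with probability at least $1-66/j$. Finally, $2\le(66/j)\cdot1.6^j/2$. □

*Proof of Theorem 2 and of the second half of Theorem 3* Choose $\xi$ so that the bound in Lemma 4 is at least $1/2-\epsilon$. For the standard potentials $u$ is locally Lipschitz, so $\xi=\Theta(\epsilon)$ suffices.

For (a), take $j=\lceil66/\xi\rceil$, $k=2j^2$ and $\tau=10^{-j}/2$. Apply Lemma 1 to the polynomial from Lemma 5. The resulting output is either zero or a $\xi$-spike, under $\mathcal D$ or $\mathcal D_\beta$ as appropriate.

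For (b), take an event of probability $\xi/2$, which exists because $h_2$ is atomless. Let $g_0$ equal $\xi/2$ off this event, and give it the constant value on the event that makes $\mathbf Eg_0=1$. Any vote close enough to $g_0$ in $L^1$ is a $\xi$-spike. Apply Lemmas 1 and 4 to such a vote. □

## 7 Consequences for Known Boosting Algorithms

We now prove Theorem 4, by replacing Proposition 1 with reference measures suited to the standard potentials. In both lower bounds, $X$ is a nonconstant affine function of $h_2$ with median $0$, and $T(x)=\Pr[X>x]$. Once $s$ is chosen, Lemma 1 gives a target with output $F=t(s-X)$. We may assume $t>0$.

**Lemma 6** *Let $b\ge0$ have integral at most $1/2$, and put $G(x)=\int_x^\infty b$. Suppose that $T(x_0)\le G(x_0)-\delta$ for some $x_0$ and some $\delta>0$. Then the law of $X$ touches $b(x)\,dx$ at some $s>0$ with $G(s)\ge\delta$.*

*Proof* The function $T-G$ is continuous, is nonnegative on $(-\infty,0]$, and tends to $0$ at $+\infty$. Take $s$ to be a global minimizer. □

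### 7.1 AdaBoost

Define $\ell>0$ by $\eta/(1-\eta)=e^{-\ell^2}$, and assume that $\ell$ is large. After division by $1-\eta$, inequality (4) implies
$$\mathbf E\big[(e^{|F|-\ell^2}-e^{-|F|})(|F|-z\operatorname{sgn}F)\big]\le e^z\operatorname{err}, \tag{7}$$
and the right side can be replaced by $0$ when $z=0$.

Let $b(x)=\ell e^{-\ell x}/6$ for $x\ge-1/\ell$, and $b=0$ elsewhere. Put $\delta=e^{-\ell}/12$, and scale $X$ so that $T(1)=\delta=G(1)-\delta$. Take $s$ from Lemma 6.

We first bound $t$. One of the events $X\le0$ and $X\ge1$ implies $|F|\ge t/2$, and each has probability at least $\delta$. If $t\ge2$, the case $z=0$ of (7) therefore gives $\delta e^{t/2-\ell^2}\le1$. Hence $t\le3\ell^2$.

Now take $z=12\ell\ge4t/\ell$. The integrand of (7) is at least

- $e^{-F}(z-F)_+-e^{-z}-e^{z-\ell^2}$ when $F>0$, and
- $-e^{-|F|}(z+|F|)$ when $F<0$.

Apply Lemma 3, and substitute $r=\ell|x-s|$, so that $|F|=tr/\ell\le zr/4$. The left side of (7) is then at least
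$$zG(s)\int_0^\infty e^{-tr/\ell}\,W'(r)\,dr-e^{-z}-e^{z-\ell^2},$$
where $W(0)=0$ and
$$W'(r)=(1-r/4)e^r\,\mathbf 1[r\le1]-(1+r/4)e^{-r}.$$

On $[0,1]$ we have $W'(r)=2\sinh r-\frac r2\cosh r\ge1.2r$. Also $\int_1^\infty W'=-3/(2e)$, with $W'<0$ on that range. It follows that $W(r)\ge\min\{r^2,1\}/25$. Integrating by parts,
$$\int_0^\infty e^{-tr/\ell}W'(r)\,dr=\int_0^\infty W(\ell y/t)\,e^{-y}\,dy\ge\frac1{225e\,\ell^2}.$$
Consequently
$$e^{12\ell}\operatorname{err}\ge\frac{e^{-\ell}}{225e\,\ell}-e^{-12\ell}-e^{12\ell-\ell^2}\ge e^{-2\ell}.$$
Since $\ell\le\sqrt{\ln(1/\eta)}$, this is the claimed bound. □

### 7.2 LogitBoost and MadaBoost: the lower bound

For $y\ge0$ we have $u(y)=\eta-w(y)$, where $w(y)=1/(1+e^y)$ for LogitBoost and $w(y)=(1-\eta)e^{-y}$ for MadaBoost. In both cases
$$e^{-y}/2\le w(y)\le e^{-y},\qquad -w'\ge w/2,\qquad1-2\eta\le\kappa\le\bar\kappa,$$
with $\bar\kappa=1$ and $\bar\kappa=2$ respectively. By (4),
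$$\bar\kappa z\operatorname{err}\ge\eta\,\mathbf E[|F|-z\operatorname{sgn}F]+\mathbf E[w(|F|)(z\operatorname{sgn}F-|F|)]. \tag{8}$$
We must show that $\bar\kappa\operatorname{err}\ge1.1\eta$.

Normalize $X$ so that $\mathbf E|X|=1$ and $\mathbf EX\le0$. Then $\int_0^\infty T\le1/2$. Since $0$ is a median, we also have $\mathbf E|s-X|\ge\max\{1,s\}$ for all $s>0$.

Let $K=17/8$. Define $b(x)=e^{K(1-x)}/18$ on $[-d,1]$ and $b(x)=x^{-K}/18$ on $[1,\infty)$, with $b=0$ elsewhere. Here $d>0$ is chosen to make the total mass $1/2$. Direct integration gives
$$G(0)=\frac1{18}\Big(\frac{e^K-1}K+\frac1{K-1}\Big)<0.243,$$
$$\int_0^\infty G=\frac1{18}\Big(\frac{e^K-1-K}{K^2}+\frac1{K-2}\Big)>0.508.$$
So there are absolute constants $x_1,\delta>0$ with $\int_0^{x_1}(G-T)\ge\delta x_1$. Lemma 6 gives a touching point $s$ with $G(s)\ge\delta$, and thus $s$ is at most an absolute constant. The constants $c_1,c_2,c_3,t_0$ below are also positive and absolute.

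*Large $t$.* Put $\Lambda=\max\{1,s\}/2.1$ and $z=t\Lambda$. The first term on the right of (8) is at least $1.1\eta z$. If $z\ge2$, then $w(y)(z+y)$ is nonincreasing. So by Lemma 3 the second term is at least
$$t\int_0^\infty w(tr)\,\chi(r)\,dr-e^{-z},\qquad\chi(r)=(\Lambda-r)_+\,b(s-r)-(\Lambda+r)\,b(s+r).$$

Since $b'(s)/b(s)=-K/\max\{1,s\}$, we have $\chi(0)=0$ and $\chi'(0)=2b(s)(K/2.1-1)\ge c_1$. The derivative $b'$ is Lipschitz on $(-d,\infty)$, and $\chi$ is bounded. Hence $\chi(r)\ge c_1r-c_2r^2$ for all $r\ge0$. The second term of (8) is therefore at least
$$\frac{c_1}{2t}-\frac{2c_2}{t^2}-e^{-t/2.1}.$$
For $t\ge t_0$ this is nonnegative and $z\ge2$, so $\bar\kappa\operatorname{err}\ge1.1\eta$.

*Small $t$.* Suppose $t<t_0$. Let $\Delta(r)=G(s-r)+G(s+r)-2G(s)$. Divide (8) by $z$, let $z\to\infty$, apply Lemma 3 and integrate by parts:
$$\bar\kappa\operatorname{err}\ge\mathbf E[w(|F|)\operatorname{sgn}F]-\eta\ge\int_0^\infty\Delta(y/t)\,|w'(y)|\,dy-\eta .$$
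The function $\Delta$ increases strictly from $0$ on $[0,s+d]$, and is at least $\frac12-2G(0)>0$ afterwards. As $s$ is bounded, $\Delta(r)\ge c_3$ for all $r\ge1$. Thus $\bar\kappa\operatorname{err}\ge c_3e^{-t_0}/2-\eta$, which exceeds $1.1\eta$ for small $\eta$. □

### 7.3 LogitBoost and MadaBoost: the upper bound

Use the base classifiers $1,x_1,\dots,x_{n-1}$. Let $x$ be a standard Gaussian vector divided by the square root of an independent $\chi^2_2$ variable. This law is spherical and the output is unique. So the output depends only on the coordinate normal to the target's boundary, and we may assume $n=2$.

The density is then $f(x)=\frac12(1+x^2)^{-3/2}$, a law that also arises in Koenker's work on expectiles [10]. With $N=\sqrt{1+s^2}$, it satisfies
$$\mathbf E|s-x|=N,\qquad\mathbf E\operatorname{sgn}(s-x)=s/N .$$
For $r>0$, concavity of $\tanh$ on $[0,\infty)$ gives
$$\frac{|f(s-r)-f(s+r)|}{f(s-r)+f(s+r)}=\tanh\Big(\tfrac32\operatorname{artanh}\frac{2|s|r}{1+s^2+r^2}\Big)\le\frac{3|s|r}{N^2}. \tag{9}$$

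Constant targets are learned exactly. By symmetry, it suffices to treat $c=\operatorname{sgn}(s_0-x)$ with $s_0\ge0$. Put $m=\max\{1,s_0\}$. All estimates below are as $\eta\to0$, uniformly in $s_0$.

*A rough bound.* Here $z_*=\ln((1-\eta)/\eta)$. Let $\Psi=\psi-\psi(z_*)\ge0$. For small $\eta$ we have $\Psi(y)\ge1/2$ when $y\le0$. For $y\ge0$,
$$\Psi(y)\le e^{-y}\,\mathbf 1[y\le\tfrac34z_*]+e^{-3z_*/4}\,|y-z_*|.$$
Compare the output with the vote $F^*=z_*(s_0-x)/m$. We have $f=O(m^{-3})$ wherever $|F^*|\le\frac34z_*$, and $\mathbf E\big||F^*|-z_*\big|\le2z_*/m$. Hence
$$\operatorname{err}\le2\,\mathbf E\Psi(|F^*|)=O\big(m^{-2}/z_*+\eta^{3/4}z_*/m\big).$$

If $m\ge\eta^{-1/2}$, this is $o(\eta)$ and we are done. Otherwise it is $o(m^{-2})$. Both classes have mass $\Omega(m^{-2})$, and $f=\Omega(m^{-3})$ within distance $m$ of $s_0$. So the output has the form $F=t(s-x)$, with $t>0$ and $|s-s_0|=o(N)$.

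*The final bound.* Let $\mathcal M$ be the interval between $s$ and $s_0$, on which the errors occur. Put $Q=\mathbf E[w(|F|)\operatorname{sgn}F]$. For booster (i), (3) is an equality for every $z$. By (5),
$$\mathbf E[w(|F|)|F|]=\eta tN+\mathbf E[\kappa(F)|F|;\mathcal M],\qquad Q-\eta s/N=\mathbf E[\kappa(F)\operatorname{sgn}F;\mathcal M].$$

Since $f$ is symmetric and unimodal, $Q$ has the sign of $s$. By (9) and the first equation,
$$|Q|\le\frac{3|s|}{tN^2}\,\mathbf E[w(|F|)|F|]\le\frac{3\eta|s|}N+o(1)\,\mathbf E[\kappa(F);\mathcal M].$$
The sign of $F$ is constant on $\mathcal M$, so the second equation gives
$$\mathbf E[\kappa(F);\mathcal M]\le2\eta+o(1)\,\mathbf E[\kappa(F);\mathcal M].$$
As $\kappa\ge1-2\eta$, we conclude that $\operatorname{err}\le(2+o(1))\eta$. This completes the proof of Theorem 4. □

The definition of noise tolerance in [12] permits error up to $\eta$. At small noise rates, AdaBoost and LogitBoost exceed even this allowance on every tie-free source with a bias term.

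## 8 Sources without a bias term

*Proof of Theorem 5* Put $Q(\alpha)=\mathbf E\,\psi(|F_\alpha|)$ and $m(\alpha)=\min_{t\ge0}Q(t\alpha)$ for $\alpha\neq0$. The minimum is attained at some $0<t\le M/\mathbf E|F_\alpha|$, so $m$ is continuous.

Fix $\alpha\ne0$ and let $c=\operatorname{sgn}F_\alpha$. At almost every instance, the integrands of $Q$ and $P_c$ agree in a neighborhood of $\alpha$. By convexity of $\psi$, their Lipschitz constants on bounded sets are integrable. Dominated convergence shows that $Q$ is differentiable at $\alpha$, with
$$\nabla Q(\alpha)=\nabla P_c(\alpha). \tag{10}$$

Suppose that $m$ is constant. Then every open ray contains a global minimizer $t\alpha$ of $Q$. By (10) and convexity, $tF_\alpha$ is the output for the target $\operatorname{sgn}F_\alpha$. So $\mathcal E=0$.

Conversely, suppose that $\mathcal E=0$, and fix $\alpha\ne0$. By Lemma 1, some $tF_\alpha$ with $t>0$ is an output, and its target must equal $\operatorname{sgn}F_\alpha$ almost surely. Hence $Q(t\alpha)=m(\alpha)$ and $\nabla Q(t\alpha)=0$. It follows that
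$$m(\alpha')\le Q(t\alpha')=m(\alpha)+o(\|\alpha'-\alpha\|).$$
So the continuous function $m$ has nonpositive upper Dini derivatives everywhere and in every direction. It is therefore constant on each segment that avoids the origin. Since $n\ge2$, it is constant.

For the second statement, let $Z=|g|/\mathbf E|g|$ and $A(t)=\mathbf E\,\phi(tZ)$. The law of $Z$ determines the value of $m$ at every noise rate. It remains to prove the converse.

For LogitBoost, $m=\min_t(A(t)+\eta t)$, and $-1/2<A'(t)<0$ for $t>0$. For MadaBoost, $m=\eta+(1-\eta)\min_t\big(A(t)+\frac{\eta}{1-\eta}t\big)$, and $-1<A'(t)<0$ for $t>0$. In both cases the values of $m$ for $0<\eta<1/2$ give all tangent lines of the convex function $A$, and so determine $A$.

For MadaBoost, $A$ is the Laplace transform of $Z$, which determines its law. For LogitBoost,
$$-tA'(t)=\mathbf E\,q(\ln t+\ln Z),\qquad q(x)=\frac{e^x}{1+\exp(e^x)}.$$
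The function $q$ is positive and decays exponentially, so its Fourier transform is analytic with isolated zeros. The characteristic function of $\ln Z$ is thus determined on a dense set, and by continuity everywhere. □

Suppose that $h=(h_1,\dots,h_n)$ has a finite second moment matrix $\Sigma$. The last condition of Theorem 5 then says that the law of $|\alpha\cdot h|$ depends only on $\alpha^\top\Sigma\alpha$. Equivalently, $h$ times an independent random sign is elliptically symmetric. So the classical sufficient condition (see [11]) is also necessary, even when the only noise is RCN.

## 9 Discussion

The failure found in [12] is a property of convex potentials on all tie-free sources with a bias term. No choice of distribution or base classifiers within this family removes it. The denseness condition that gives consistency for each fixed target also drives the worst-case error up to that of random guessing.

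Some restrictions are necessary. If the base classifiers are the indicators of the cells of a partition, booster (i) treats each cell separately and makes no errors. So some bound on ties is needed, which agrees with the positive results for partition models in [13]. A convex loss that is tuned to $\eta$ and unbounded below can tolerate RCN [6], so Definition 1 cannot be weakened to convexity alone.

Several questions remain. Our targets come from an existence theorem, and we have no efficient way to find them. The proofs concern minimizers and do not cover early stopping. We do not know whether the bound for AdaBoost is tight. Finally, any two binary base classifiers have a vote that is tied on at least half of the examples. Binary base classes are therefore outside our theorems, and it would be interesting to determine which of them have a floor.

## References

1. P. Awasthi, M.-F. Balcan, N. Haghtalab, and R. Urner. Efficient learning of linear separators under bounded noise. In *COLT*, 2015.
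2. P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.
3. S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.
4. A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.
5. A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.
6. I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.
7. I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. In *NeurIPS*, 2020.
8. C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 16:665–670, 1965.
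9. Z. Ji, K. Ahn, P. Awasthi, S. Kale, and S. Karp. Agnostic learnability of halfspaces via logistic loss. In *ICML*, 2022.
10. R. Koenker. When are expectiles percentiles? *Econometric Theory*, 9, 1993.
11. K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17(3):1009–1052, 1989.
12. P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.
13. Y. Mansour, R. Nock, and R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.
14. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
15. O. Shamir. The implicit bias of benign overfitting. In *COLT*, 2022.
16. D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15(1):234–251, 1987.
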